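\documentclass{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Res}{Res}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ppin}{\mathbb{P}_{\mathrm{in}}}
\newcommand{\ppout}{\mathbb{P}_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Tomography on trees: the observation time]{Tomography of random walks on trees: the sharp observation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60J10; Secondary 90B10, 47B36}

\begin{abstract}
Consider a simple nondegenerate Markov chain started at the root of a finite
tree of radius $R$, with unknown transition probabilities at every vertex.
Extend the tree by linear chains to produce two boundary layers. De la Pe\~na,
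Gzyl and McDonald recover the chain from the joint laws of hitting time and
place of these layers, using times up to $3R+4$. We determine how much time is
needed. For $R\geq4$, the least time that suffices for every tree and every
chain is exactly $3R$, and for trees with at most $L$ terminal vertices it lies
within $5$ of $(3-1/L)R$. By contrast, if all terminal vertices are at distance
$R\geq2$ from the root and every other vertex has at least two children, then
almost every chain is determined by time $R+5$.
\end{abstract}

\maketitle

\section{Introduction}

In network tomography one sends packets through a network whose interior cannot
be inspected, records where and when they emerge, and infers the parameters of
the interior (see \cite{CCLNY}). Any such experiment has a deadline, after
which the packets still in transit are given up. What is measured is therefore
an initial segment of the law of the arrival time. This paper determines how
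long that segment must be in the model of de la Pe\~na, Gzyl and McDonald
\cite{DGM}.

Let $\Lambda$ be a finite tree with root $r$. Call a vertex \emph{terminal} if
it has no children, and suppose that $\Lambda$ is \emph{spherical of radius
$R$}, meaning that all terminal vertices lie at distance $R$ from $r$.
Attaching a path of two edges to each of them gives a tree $\Lambda'$, with an
inner boundary layer at distance $R+1$ from $r$ and an outer one at distance
$R+2$. A packet performs a nearest neighbour Markov chain $X$ on $\Lambda'$,
started at $r$. Its transition probabilities are positive, are known on the
inner layer, and are unknown at every vertex of $\Lambda$. Let $\ppin$ and
$\ppout$ be the joint laws of the first hitting time and place of the two
layers. By Theorem 2.4 and Corollary 3.8 of \cite{DGM}, the values of these laws
at times up to $3R+4$ determine $X$.

The factor $3$ comes from the method of \cite{DGM}, which isolates packets that
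reach the boundary, travel back almost to the root, and go out again. But every
packet passes the vertices near the root on its way out, so it is not clear
that this round trip is needed. The question is:
\begin{quote}
If any method of reconstruction is allowed, what is the earliest time at which
the detectors can be switched off?
\end{quote}

Write $T(\Lambda)$ for the least $T$ such that the values of $\ppin$ and
$\ppout$ at times up to $T$ distinguish any two chains. Our main result is that
the round trip is unavoidable when there are many terminal vertices, and that
a definite part of it can be saved when there are few.

\begin{theorem}\label{main}
Let $R\geq4$ and $L\geq1$.
\begin{enumerate}
\item The maximum of $T(\Lambda)$ over spherical trees of radius $R$ is exactly
$3R$.
\item The maximum $T(R,L)$ of $T(\Lambda)$ over spherical trees of radius $R$
with at most $L$ terminal vertices satisfies
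\[
\Bigl|\,T(R,L)-\Bigl(3-\frac1L\Bigr)R\,\Bigr|\leq5 .
\]
\end{enumerate}
\end{theorem}

The upper bounds extend to nonspherical trees of outer radius $R$ with the
augmentation of \cite{DGM}, since the short branches can first be prolonged to
length $R$.

Counting parameters does not predict Theorem \ref{main}. A star with $L$ legs
has about $LR$ unknowns, and by time $2R$ it has produced about $LR$
measurements. The count gives the right answer for a path, but two legs can
already require about $5R/2$ units of time. On branching trees, moreover, a
typical chain is determined almost as soon as the first packets arrive.

\begin{theorem}\label{generic}
Let $\Lambda$ be spherical of radius $R\geq2$, and suppose that each nonterminal
vertex has at least two children. Then Lebesgue almost every chain is
distinguished from all other chains by the values of $\ppin$ and $\ppout$ at
times up to $R+5$. On the complete binary tree of radius $R\geq3$, time $R+4$
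is insufficient for almost every chain.
\end{theorem}

For the upper bound in Theorem \ref{main}(2), we show that a long agreement
between the data of two chains forces a return generating function to be
approximated too well by a rational function. For the lower bounds, we build
pairs of chains that differ only near the root and have the same law $\ppin$ at
\emph{all} times. They can be separated only by packets that come back from the
inner layer to the region where the chains differ. All statements concern exact
distributions; we do not study sampling error.

The closest earlier work is \cite{DGM} and its companion \cite{DGM2} for chains
on the integers. We know of no improvement of the bound $3R+4$, and of no
nontrivial lower bound. Bl{\aa}sten, Isozaki, Lassas and Lu \cite{BILL} recover
a class of graphs, together with their walks, from passage times between all
pairs of observed vertices at all times. Gao, Li and Yang \cite{GLY} use such
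data to reconstruct vertex weights when edge weights are known, over a time
interval of about twice the number of vertices. Both works allow a source at
every observed vertex.

The lower bounds draw on inverse spectral theory. On a path, $\ppin$ encodes the
spectrum of a Jacobi matrix. By Hochstadt's theorem \cite{H}, extended in
\cite{GS}, such a matrix is determined by its spectrum and the half of its
entries nearest one end. Corollary \ref{onelayer} shows that on a tree with a
single boundary layer, knowing all but three shells may not suffice. That
eigenvalues shared by the legs of a star cause nonuniqueness is known from
\cite{PRT,E}. Our examples also use shared eigenvalues. The work lies in moving
these eigenvalues while the long outer parts of the chain and the exit law stay
fixed.

\section{Background and Notation}

Let $|u|$ be the distance from $r$ to $u$, and let $V_k=\{u:|u|=k\}$,
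$0\leq k\leq R+2$, be the shells of $\Lambda'$. Write $u^*$ for the parent of
$u$, and $[u,v]$ for the set of vertices on the path from $u$ to $v$. A
\emph{chain} moves from each vertex to each neighbour with positive probability,
makes no other moves, and is stopped on $V_{R+2}$. Put
\[
p_u=\mathbb P(u^*\to u),\qquad q_u=\mathbb P(u\to u^*),\qquad
s_u=1-q_u,\qquad w_u=p_uq_u .
\]
We call $w_u$ the \emph{weight} of the edge $u^*u$. We take $q_u=1/2$ on
$V_{R+1}$; any other known values would do. Let $\pi(u)$ be the probability of
going from $r$ to $u$ in $|u|$ steps. A tilde marks quantities belonging to a
second chain $\tilde X$. Two chains \emph{agree at $u$} if their transition
probabilities out of $u$ coincide.

For $|u|\leq R$ and $\bullet\in\{\inn,\out\}$, let
$g_u^\bullet(x)=\sum_j\mu_j^\bullet(u)x^j$. Here $\mu^\bullet_j(u)$ is the
probability that the chain started at $u$ is at $u$ at time $2j$, having visited
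neither $u^*$ (if $u\neq r$) nor the layer $\bullet$. On $V_{R+1}$ set
$g^\inn=0$ and $g^\out=1$. Decomposition into excursions, as in
\cite[Chapter 9]{W}, gives
\begin{equation}\label{rec}
\frac1{g_u}=1-x\sum_{c^*=u}w_cg_c .
\end{equation}
If the $g_c$ are replaced by other series $\hat g_c$, the resulting $\hat g_u$
satisfies
\begin{equation}\label{diff}
g_u-\hat g_u=x\,g_u\hat g_u\sum_{c^*=u}w_c(g_c-\hat g_c).
\end{equation}
Thus a perturbation gains one power of $x$ at each step towards the root.

Set $\Psi_u^\bullet=\prod_{y\in[r,u]}g_y^\bullet$ and $\Psi^\bullet_{r^*}=1$.
Let $y\in V_R$ have descendants $v^*\in V_{R+1}$ and $v\in V_{R+2}$. Cutting a
trajectory at its last visits to the vertices of $[r,y]$ gives
\begin{equation}\label{data}
\begin{aligned}
\sum_{j\geq0}\ppin(R+1+2j,v^*)\,x^j&=\pi(v^*)\,\Psi_y^\inn,\\
\sum_{j\geq0}\ppout(R+2+2j,v)\,x^j&=\tfrac12\pi(v^*)\,\Psi_y^\out .
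\end{aligned}
\end{equation}
The two laws vanish at all other times.

\begin{definition}
Two chains \emph{match to order $J$}, where $J\geq0$, if they have the same
$\ppin$ and $\ppout$ at times up to $R+2+2J$. Equivalently, $\pi=\tilde\pi$ on
$V_{R+1}$, and $\Psi_y^\bullet\equiv\tilde\Psi_y^\bullet \pmod{x^{J+1}}$ for
both layers and all $y\in V_R$. The \emph{depth} of a pair of distinct chains is
the largest $|u|$ such that they do not agree at $u$.
\end{definition}

We need some classical facts about paths. Take a path with vertices
$1,\dots,n$ and positive weights $w_2,\dots,w_n$, and define $g_j$ by
\eqref{rec} with $g_n=1$. Let $S$ be the symmetric tridiagonal matrix with zero
diagonal and off-diagonal entries $\sqrt{w_j}$. Let $\nu$ and $\rho$ be the
spectral measures of $S^2$ at the first and last vertices. With $t=1/x$ we have
$xg_1=\int d\nu(s)/(t-s)$.

\begin{lemma}\label{paths}
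Let $N=\lfloor n/2\rfloor$.
\begin{enumerate}
\item The map $(w_j)\mapsto\nu$ is a bijection onto the probability measures
supported on exactly $N$ positive points $t_1,\dots,t_N$, together with $t_0=0$
when $n$ is odd. The moments of $\nu$ up to order $j$ determine
$w_2,\dots,w_{j+1}$, and every weight is at most $\max t_i$.
\item With $\chi(t)=\prod_{i=1}^N(t-t_i)$, we have
$g_1\cdots g_n=t^N/\chi(t)$ and $\det(I-S)=\chi(1)$.
\item If $n$ is odd and $\Xi(t)=t\chi(t)$, then
$\nu\{t_i\}\rho\{t_i\}=w_2\cdots w_n/\Xi'(t_i)^2$ for $0\leq i\leq N$.
\end{enumerate}
\end{lemma}

Part (1) is the correspondence between Jacobi matrices and finitely supported
measures \cite{BG,GS}, applied to symmetric measures with atoms
$\pm\sqrt{t_i}$. Parts (2) and (3) follow from Cramer's rule for the diagonal
and corner entries of the resolvent.

We close the section with an example in which the round trip can be avoided.
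Let $R\geq2$, suppose that the transition probabilities are known outside
$V_0\cup V_1$, and suppose that $\ppin$ is known up to time $R+3$. Dividing
\eqref{data} by known factors gives $\pi$ on $V_2$, and $\Psi_u^\inn$ modulo
$x^2$ for $u\in V_1$. The coefficient of $x$ in $\Psi^\inn_u$ is
\[
\sum_{y\in V_1}w_y+\sum_{c^*=u}w_c
=1-\sum_{c\in V_2}\pi(c)+\frac1{p_u}\sum_{c^*=u}\pi(c)q_c .
\]
This determines $p_u$, and then $p_c=\pi(c)/p_u$. We have proved:

\begin{lemma}\label{shallow}
If $R\geq2$, two distinct chains with the same $\ppin$ up to time $R+3$ have
depth at least $2$.
\end{lemma}

\section{Proof of the upper bounds}

We first describe how two chains with common data can differ at a last vertex
of disagreement.

\begin{lemma}\label{tip}
Fix one layer. Suppose that $\pi=\tilde\pi$ on $V_{R+1}$ and
$\Psi_y\equiv\tilde\Psi_y\pmod{x^n}$ on $V_R$. Let $|u|\leq R$, and suppose that
the chains agree at all proper descendants of $u$. Then
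$\Psi_u\equiv\tilde\Psi_u\pmod{x^n}$. With $\lambda_u=\pi(u)/\tilde\pi(u)$, every
child $c$ of $u$ has $\tilde\pi(c)=\pi(c)$ and $\tilde w_c=\lambda_uw_c$, and
\begin{equation}\label{ratio}
g_u/\tilde g_u=1+(1-\lambda_u)(g_u-1).
\end{equation}
The chains agree at $u$ if and only if $\lambda_u=1$, and in that case
$\Psi_{u^*}\equiv\tilde\Psi_{u^*}\pmod{x^n}$.
\end{lemma}

\begin{proof}
Cancel from the hypotheses the factors belonging to proper descendants of $u$.
This gives $\Psi_u\equiv\tilde\Psi_u$ and $\pi(u)p_c=\tilde\pi(u)\tilde p_c$.
Hence $\tilde p_c=\lambda_up_c$, while $\tilde q_c=q_c$ and $\tilde g_c=g_c$. By
\eqref{rec}, $1-1/\tilde g_u=\lambda_u(1-1/g_u)$, which is \eqref{ratio}. The
last assertion follows from $\Psi_{u^*}=\Psi_u/g_u$.
\end{proof}

The next lemma is the argument of \cite[Lemma 3.7]{DGM}, written with generating
functions.

\begin{lemma}\label{echo}
If two distinct chains have depth $k$ and match to order $J$, then $J+k\leq R$.
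\end{lemma}

\begin{proof}
By \eqref{diff}, the leading term of $g_u^\out-g_u^\inn$ is
$\Delta_ux^{R+1-|u|}$, where $\Delta=1$ on $V_{R+1}$ and
$\Delta_u=\sum_{c^*=u}w_c\Delta_c>0$. The ancestors of $u$ contribute only
higher powers, so
\begin{equation}\label{inout}
\Psi_u^\out-\Psi_u^\inn=\Delta_ux^{R+1-|u|}+O(x^{R+2-|u|}).
\end{equation}
Take $u\in V_k$ at which the chains disagree. By Lemma \ref{tip}, the left side
is the same for both chains modulo $x^{J+1}$, whereas
$\tilde\Delta_u=\lambda_u\Delta_u\neq\Delta_u$. Hence $J<R+1-k$.
\end{proof}

Lemma \ref{echo} detects disagreements near the boundary. The following bound
detects those near the root.

\begin{lemma}\label{pade}
Suppose that $\Lambda$ has at most $L$ terminal vertices. If two distinct chains
have depth $k$ and match to order $J$, then $J\leq(2L-1)k+1$.
\end{lemma}

\begin{proof}
We use the outer layer, and all congruences are modulo $x^{J+1}$. Let
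$\mathcal D$ consist of the vertices of disagreement and their ancestors. Choose
$o\in\mathcal D$ with $|o|$ maximal subject to
$\Psi_{o^*}\equiv\tilde\Psi_{o^*}$; the root satisfies this condition. Let $U$
consist of $o$ and its descendants in $\mathcal D$.

If $u\in U$ has a child outside $\mathcal D$, then
$\Psi_u\equiv\tilde\Psi_u$ by Lemma \ref{tip}, and the maximality of $o$ shows
that $u$ has no child in $\mathcal D$. So either all children of $u$ lie in $U$,
or none does. In the second case we call $u$ a \emph{tip}. At a tip,
$\Psi_u\equiv\tilde\Psi_u$ and $\lambda_u\neq1$.

Put $a_u=\Psi_u/\Psi_{o^*}$ and $\tilde a_u=\tilde\Psi_u/\tilde\Psi_{o^*}$, so
that $a_{o^*}=\tilde a_{o^*}=1$. At a tip put $b_u=a_u(1-1/g_u)$. By
\eqref{rec}, for $u\in U$,
\begin{align*}
a_u-x\sum_{c^*=u}w_ca_c&=a_{u^*},&
\tilde a_u-x\sum_{c^*=u}\tilde w_c\tilde a_c&=\tilde a_{u^*}
&&\text{if $u$ is not a tip},\\
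a_u-b_u&=a_{u^*},& a_u-\lambda_ub_u&\equiv\tilde a_{u^*}
&&\text{if $u$ is a tip}.
\end{align*}
Replace $\tilde a_c$ by $a_c$ whenever $c$ is a tip. We obtain $2|U|$ linear
congruences in $2|U|$ unknowns, namely $(a_u,b_u)$ at tips and
$(a_u,\tilde a_u)$ elsewhere. The inhomogeneous term is $1$ in the two rows
belonging to $o$ and $0$ in the others. Let $\mathcal M(x)$ be the matrix of the
system. The matrix $\mathcal M(0)$ is block triangular, and its diagonal blocks
have determinant $1$ or $1-\lambda_u$. Hence $\det\mathcal M(0)\neq0$.

Let $u$ be a tip with $h=|u|-|o|$ maximal. Then $h\leq k$ and $|U|\leq1+Lh$.
Multiplying the system by the adjugate of $\mathcal M$ gives polynomials $P,Q$
with
\[
a_u\det\mathcal M\equiv P,\qquad (a_u-b_u)\det\mathcal M\equiv Q .
\]
Thus $g_uQ\equiv P$ and $Q(0)\neq0$. To bound the degrees, conjugate
$\mathcal M(z^2)$ by the diagonal matrix that has $z^{|y|}$ in the two places
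belonging to $y$. The entries of the result have degree at most $1$ in $z$, so
those of its adjugate have degree at most $2|U|-1$. The same bound therefore
holds for $z^hP(z^2)$ and $z^hQ(z^2)$. Consequently
$e=\max(\deg P,\deg Q)$ satisfies
\[
2e\leq2|U|-1-h\leq(2L-1)k+1 .
\]

It remains to show that $J\leq2e$. Otherwise the coefficients of
$x^{e+1},\dots,x^{2e+1}$ in $g_uQ$ vanish, so the Hankel matrix
$(\mu_{i+j+1}(u))_{i,j=0}^e$ is singular. Let $S$ be the symmetric matrix with
entries $\sqrt{w_c}$ on the edges of the subtree below $u$, cut off at
$V_{R+1}$. Then $\mu_j(u)=\langle S^{2j}\mathbf 1_u,\mathbf 1_u\rangle$, so the
Hankel matrix is the Gram matrix of the vectors $S^{2i+1}\mathbf 1_u$,
$0\leq i\leq e$. By Lemma \ref{echo}, $2e+1\leq J\leq R-|u|$. Hence
$S^{2i+1}\mathbf 1_u$ is nonzero at distance $2i+1$ from $u$, and it vanishes
beyond that distance. The vectors are therefore independent, a contradiction.
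\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Distinct chains with the same data up to time $3R$ match to order $R-1$. By
Lemma \ref{echo} their depth is at most $1$, contrary to Lemma \ref{shallow}. So
$T(\Lambda)\leq3R$.

If there are at most $L$ terminal vertices and distinct chains match to order
$J$, then Lemmas \ref{echo} and \ref{pade} give $J\leq(2L-1)(R-J)+1$. That is,
$J\leq R-(R-1)/(2L)$. Therefore
\[
T(\Lambda)\leq R+2+2\Bigl(R-\frac{R-1}{2L}+1\Bigr)
\leq\Bigl(3-\frac1L\Bigr)R+5 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
For $1\leq|u|\leq R-1$, use the inner layer to define
\[
\beta(u)=\frac{\mu_2(u)}{\mu_1(u)}
=\sum_{c^*=u}w_c+\frac{\sum_{c^*=u}w_c\mu_1(c)}{\sum_{c^*=u}w_c}.
\]
Multiplying all the $p_c$ with $c^*=u$ by a common factor changes $\beta(u)$,
but does not change $\beta$ at the siblings of $u$. Hence, outside a proper
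algebraic set of chains, siblings have different values of $\beta$.

Let $X$ have this property, and suppose that $\tilde X\neq X$ has the same data
up to time $R+5$. By Lemmas \ref{shallow} and \ref{echo}, the depth satisfies
$2\leq k\leq R-1$. Take $u\in V_k$ at which the chains disagree, and a sibling
$u'$. Apply Lemma \ref{tip} to both, with the inner layer and $n=3$. The ratios
$g_u/\tilde g_u$ and $g_{u'}/\tilde g_{u'}$ are both congruent to
$\tilde\Psi_{u^*}/\Psi_{u^*}$ modulo $x^3$. By \eqref{ratio},
\[
(1-\lambda_u)\mu_j(u)=(1-\lambda_{u'})\mu_j(u'),\qquad j=1,2 .
\]
Since $\lambda_u\neq1$, this gives $\beta(u)=\beta(u')$, a contradiction.

On the binary tree with $L=2^R\geq8$ terminal vertices there are $3L-3$ free
parameters. The data up to time $R+4$ are functions of $\pi$ on $V_{R+1}$ and of
the coefficients of $x$ in $\Psi^\out_y$ and in
$\Psi_y^\inn=\Psi_{y^*}^\inn$, for $y\in V_R$. These are $5L/2<3L-3$ polynomials
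in the parameters. Near almost every chain the map they define has constant
rank, so its fibre through that chain has positive dimension.
\end{proof}

\section{Proof of the lower bounds}

From now on $g_u$ and $\Psi_u$ refer to the inner layer. We put $t=1/x$ and
$m_u=xg_u$, and regard all these as rational functions of $t$. Then \eqref{rec}
reads $1/m_u=t-\sum_{c^*=u}w_cg_c$. The first step reduces the problem to one
layer.

\begin{lemma}\label{criterion}
Let $k\leq R$ and $\iota\in\{0,1\}$. Suppose that two distinct chains have depth
at most $k$, that $\pi=\tilde\pi$ on $V_{k+1}$, and that
$\Psi_u\equiv\tilde\Psi_u\pmod{x^{R+1-k+\iota}}$ for all $u\in V_k$. Then
$T(\Lambda)\geq3R+3-2k+\iota$.
\end{lemma}

\begin{proof}
By \eqref{inout}, $\Psi_u^\out\equiv\tilde\Psi_u^\out\pmod{x^{R+1-k}}$ on $V_k$.
Restoring the common factors beyond $V_k$, we see that the chains match to order
$R-k$, that is, up to time $3R+2-2k$. At time $3R+3-2k$ the outer laws vanish by
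parity, and if $\iota=1$ the inner laws coincide by \eqref{data}.
\end{proof}

We shall assemble our examples from pieces hung on the root. A \emph{branch} is
a tree occupying the shells $V_1,\dots,V_R$, with a single top vertex
$c\in V_1$ and all terminal vertices in $V_R$. It carries two sets of transition
probabilities out of its vertices, including $q_c$ and $\tilde q_c$. For a
terminal vertex $y$, let $\varpi(y)$ be the probability of going straight from
$c$ through $y$ to $V_{R+1}$.

\begin{definition}
A branch has \emph{type} $\phi$, where $\phi$ is a rational function, if there
is a constant $\theta>0$ such that for all its terminal vertices $y$,
\[
\tilde\varpi(y)=\theta\varpi(y),\qquad
\prod_{u\in[c,y]}g_u=\phi\prod_{u\in[c,y]}\tilde g_u .
\]
Its \emph{defect} is then
$Y=1-q_cm_c-\theta^{-1}\phi\,(1-\tilde q_c\tilde m_c)$.
\end{definition}

\begin{lemma}\label{glue}
Take finitely many branches of the same type $\phi\neq1$. Suppose that a linear
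combination of their defects with positive coefficients has no poles in
$\mathbb C$. Then the branches can be joined at a root to give two distinct
chains with the same $\ppin$ at all times.
\end{lemma}

\begin{proof}
Index the branches by their top vertices, and write the combination as
$\sum p_cY_c$ with $\sum p_c=1$. The probability of reaching $V_{R+1}$ from $c$
before the root is
\begin{equation}\label{escape}
1-q_cm_c(1)=\sum_y\varpi(y)\prod_{u\in[c,y]}g_u(1),
\end{equation}
and likewise with tildes. Hence $Y_c(1)=0$. As $t\to\infty$ we have $\phi\to1$
and $Y_c\to1-1/\theta_c$. So $\sum p_cY_c$ is constant, and therefore zero.

Put $\tilde p_c=p_c/\theta_c$. The value at infinity shows that
$\sum\tilde p_c=1$, so $(p_c)$ and $(\tilde p_c)$ can serve as the transition
probabilities at the root. Since $1/g_r=\sum p_c(1-q_cm_c)$, the identity
$\sum p_cY_c=0$ says that $\tilde g_r=\phi g_r$. Thus $\Psi=\tilde\Psi$ on $V_R$
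and $\pi=\tilde\pi$ on $V_{R+1}$. The chains are distinct because $\phi\neq1$.
\end{proof}

In both constructions the type is as follows. Take distinct
$t_1,\dots,t_N\in(0,1)$ and a small $\eps>0$, and put $\tilde t_i=t_i-\eps$. Let
$\chi=\prod(t-t_i)$, $\tilde\chi=\prod(t-\tilde t_i)$ and
$\phi=\tilde\chi/\chi$. Then
\begin{equation}\label{phi}
\phi=1+\sum_i\frac{\tau_i}{t-t_i},\qquad
\frac1\phi=1-\sum_i\frac{\tilde\tau_i}{t-\tilde t_i},
\end{equation}
where
\[
\tau_i=\eps\prod_{j\neq i}\Bigl(1+\frac{\eps}{t_i-t_j}\Bigr),\qquad
\tilde\tau_i=\eps\prod_{j\neq i}\Bigl(1-\frac{\eps}{t_i-t_j}\Bigr).
\]

For Theorem \ref{main}(1) we use branches shaped like a fork.

\begin{lemma}\label{fork}
Let $R=2N\geq4$, $t_i=i\delta$ and $\eps=\delta^3$. Let $H$ be a monic real
quadratic that is nonzero and of one sign on $\{1,\dots,N\}$. For small
$\delta>0$ there is a branch of type $\phi$, consisting of two paths hung from
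$c$, with the following properties. Its two sets of probabilities agree beyond
$V_2$. Beyond $V_1$, all $w_u$ and $q_u$ are $O(\delta)$. Its defect has only
simple poles, at the $t_i$, and
\[
\Res_{t_i}Y=\delta\Bigl(\frac1{2H(i)}+O(\delta)\Bigr).
\]
The implied constants depend on $N$ and $H$.
\end{lemma}

\begin{proof}
We first prescribe $m_c$ and $\tilde m_c$. Let $D(t)=\delta^2H(t/\delta)$.
Define probability measures $\nu$, $\tilde\nu$ by
\[
\nu\{t_i\}=B\tau_i/D(t_i),\qquad
\tilde\nu\{\tilde t_i\}=-\tilde B\tilde\tau_i/D(\tilde t_i),
\]
where $B$, $\tilde B$ are normalizing constants. Let $w$, $\tilde w$ be their
means, let $m=\int d\nu(s)/(t-s)$, and define $\tilde m$ likewise. Since
$\tau_i$ and $\tilde\tau_i$ are $\delta^3(1+O(\delta^2))$, we have
\[
|B|\asymp\delta^{-1},\qquad w\asymp\delta,\qquad \tilde w/w=1+O(\delta^2).
\]
By \eqref{phi}, the functions $Dm-B\phi$ and $D\tilde m-\tilde B/\phi$ have no
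poles. So there are constants $A$, $\tilde A$ with
\begin{equation}\label{linear}
Dm-B\phi=t-\tilde A,\qquad D\tilde m-\tilde B/\phi=t-A .
\end{equation}
Eliminating $\phi$ gives
\[
(t-A)(t-\tilde A)-B\tilde B
=D\,\bigl[(t-A)m+(t-\tilde A)\tilde m-Dm\tilde m\bigr].
\]
The bracket is regular at the zeros of $D$, so $D$ divides the monic quadratic
on the left. Hence the bracket equals $1$, and
\begin{equation}\label{D}
D=(t-A)(t-\tilde A)-B\tilde B .
\end{equation}
Put $\psi=\phi\tilde m/m$. Inserting \eqref{linear} into the bracket gives
\begin{equation}\label{inverse}
1/m=t-A-B\psi,\qquad 1/\tilde m=t-\tilde A-\tilde B/\psi .
\end{equation}
Letting $t\to\infty$, we find $w=A+B$ and $\tilde w=\tilde A+\tilde B$.

We now give $c$ two children, labelled $+$ and $-$. Set
\begin{gather*}
\kappa_\pm=\Bigl(1\pm\frac1N\Bigr)\frac Bw,\qquad
\lambda_\pm=1-\frac1{\kappa_\pm},\qquad
\theta=\frac{\tilde w}w\Bigl(1-\frac1{2B}\Bigr),\\
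w_\pm=\frac w2,\qquad \tilde w_\pm=\frac{\tilde w}2\pm\frac{ND(0)}{2B}.
\end{gather*}
Since $D(0)=A\tilde A-B\tilde B$, summing over the two children gives
\begin{equation}\label{sums}
\sum w_\pm=w,\quad \sum w_\pm\kappa_\pm=B,\quad
\sum\tilde w_\pm=\tilde w,\quad \sum\tilde w_\pm\kappa_\pm=\tilde A .
\end{equation}
Define
\[
\tilde p_\pm=\kappa_\pm(\tilde w_\pm-\theta w_\pm),\qquad
p_\pm=\lambda_\pm\tilde p_\pm/\theta,\qquad
q_\pm=w_\pm/p_\pm,\qquad \tilde q_\pm=\tilde w_\pm/\tilde p_\pm .
\]
We have $D(0)=O(\delta^2)$, $\theta=1+O(\delta)$ and
$\lambda_\pm=1+O(\delta^2)$. It follows that $p_\pm$ and $\tilde p_\pm$ both
equal $(1\pm1/N)/4+O(\delta)$. Hence $q_c$ and $\tilde q_c$ are $1/2+O(\delta)$,
while $q_\pm$ and $\tilde q_\pm$ are positive and $O(\delta)$. These are valid
transition probabilities. Moreover
$\tilde p_\pm-\theta p_\pm=\tilde p_\pm/\kappa_\pm=\tilde w_\pm-\theta w_\pm$,
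and therefore
\begin{equation}\label{straight}
\tilde p_\pm\tilde s_\pm=\theta p_\pm s_\pm,\qquad
\tilde s_\pm=\lambda_\pm s_\pm .
\end{equation}

Next we construct the paths headed by the two children. By Lemma \ref{paths},
$\nu$ belongs to a path with $2N$ vertices. Deleting its first vertex leaves a
path whose measure $\bar\nu$ is supported in $[0,N\delta]$. By \eqref{inverse},
the function $g$ at the top of this shorter path is
\[
\bar g=(t-1/m)/w=1+(B/w)(\psi-1).
\]
Its value at $t=0$ is
$\bar\nu\{0\}=(\int s\,d\nu\int s^{-1}d\nu)^{-1}\geq1/N$. We may therefore
multiply the masses of $\bar\nu$ at its positive atoms by $1\pm1/N$ and still
leave positive mass at $0$. The resulting measures belong to paths with $2N-1$
vertices and weights at most $N\delta$, and their top functions are
\[
g_\pm=1+(1\pm1/N)(\bar g-1)=1+\kappa_\pm(\psi-1).
\]
Let the child $\pm$ be the first vertex of the corresponding path. At the
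subsequent vertices define $q_u=w_u/s_{u^*}$; by induction these numbers lie in
$(0,2N\delta]$. Use the same values $q_u$ in the second chain.

By \eqref{straight}, the first weight below $\pm$ is multiplied by
$\lambda_\pm$ in the second chain. As in \eqref{ratio}, this gives
$g_\pm/\tilde g_\pm=\psi$, so
$\tilde g_\pm=\kappa_\pm+(1-\kappa_\pm)/\psi$. Now \eqref{sums} and
\eqref{inverse} show that $m_c=m$ and $\tilde m_c=\tilde m$. Since
$g_cg_\pm/(\tilde g_c\tilde g_\pm)=m\psi/\tilde m=\phi$, and since
\eqref{straight} holds, the branch has type $\phi$.

It remains to compute the defect. The poles of $\tilde m$ are cancelled by the
zeros of $\phi$, so $Y$ has only simple poles, at the $t_i$. By \eqref{sums},
$s_c=A-\tilde B/\theta$ and $\tilde s_c=\tilde A-\theta B$. Hence
$B\tilde B=(s_c-A)(\tilde s_c-\tilde A)$, and \eqref{D} gives
\[
D(1)=\tilde q_c(1-A)+q_c(\tilde s_c-\tilde A)=\tilde q_c(1-A)-\theta q_cB .
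\]
By \eqref{linear}, $\tilde m(t_i)=(t_i-A)/D(t_i)$. Therefore
\[
\Res_{t_i}Y
=\frac{\tau_i}\theta\Bigl(\frac{\tilde q_c(t_i-A)-\theta q_cB}{D(t_i)}-1\Bigr)
=\frac{\tau_i}\theta
\Bigl(\frac{D(1)-\tilde q_c(1-t_i)}{\delta^2H(i)}-1\Bigr).
\]
As $D(1)=1+O(\delta)$ and $\tilde q_c=1/2+O(\delta)$, this is the stated value.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(1)]
First let $R=2N$. Take $H_0(t)=t(t-N-1)$ and $H_j(t)=(t-j)^2+\gamma$ for
$1\leq j\leq N$. As $\gamma\downarrow0$, the matrix $(\gamma/H_j(i))_{i,j=1}^N$
tends to the identity, while $H_0(i)<0$. So we can fix $\gamma>0$ for which the
system
\[
\frac1{H_0(i)}+\sum_{j=1}^N\frac{\alpha_j}{H_j(i)}=0,\qquad 1\leq i\leq N,
\]
is nonsingular and has a positive solution. Both properties survive a small
perturbation of the coefficients. Hence, for small $\delta$, the defects of the
$N+1$ branches from Lemma \ref{fork} have a positive combination without poles.
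Lemma \ref{glue} gives two distinct chains of depth at most $2$ with the same
$\ppin$. By Lemma \ref{tip}, $\pi=\tilde\pi$ on $V_3$ and $\Psi=\tilde\Psi$ on
$V_2$. Lemma \ref{criterion}, with $k=2$ and $\iota=1$, gives
$T(\Lambda)\geq3R$.

Now let $R\geq5$ be odd, and start from the example of radius $R+1$. Each
$u\in V_{R-2}$ lies beyond $V_2$, and heads a path with three weights
$w',w'',w'''$ of size $O(\delta)$. Thus
\[
1/g_u=1-xw'\bigl(1+w''x+w''(w''+w''')x^2\bigr)+O(x^4).
\]
Put $\omega_1=w''/2$ and $\omega_2=w''+2w'''$. The distribution on these two
points with mean $w''$ has variance $w''w'''$; call its masses $\eta_1,\eta_2$.
Replace the path below $u$ by two paths of two edges each, with weights
$(\eta_jw',\omega_j)$ for $j=1,2$. In both chains, let each new child of $u$
receive probability $s_u/2$. The weights then determine the remaining
probabilities, which are valid for small $\delta$.

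The new tree has radius $R$, and now
$1/g_u=1-xw'\sum_j\eta_j/(1-\omega_jx)$. So $g_u$ is unchanged modulo $x^4$. By
\eqref{diff}, $\Psi$ and $\tilde\Psi$ on $V_2$ are unchanged modulo $x^R$. Also
$\pi$ and $\tilde\pi$ are unchanged on $V_3$. Lemma \ref{criterion} again gives
$T(\Lambda)\geq3R$.
\end{proof}

This construction spends one branch on each pole. When only $L$ terminal
vertices are allowed, each branch must help to cancel many poles. We achieve
this with paths whose two sets of probabilities differ to a greater depth.

Call a real polynomial $\ell$ \emph{admissible} if $\ell(0)<0<\ell(1)$. For such
$\ell$ put
\[
E_\ell(t)=t+\frac{\ell(1)}{\ell(0)}(1-t)-\frac{\ell(1)}{\ell(t)} .
\]

\begin{lemma}\label{leg}
Let $N>d\geq1$, and let $I_1,\dots,I_N$ be disjoint compact intervals in
$(0,1)$. Let $\ell$ be admissible, of degree $2d+1$, and positive on these
intervals. For small $\eps$ and all $t_i\in I_i$, there is a branch of type
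$\phi$ that is a path with $n=2N+1$ vertices, and whose two sets of
probabilities agree beyond $V_{2d+2}$. Its defect has at most simple poles, all
among $t_1,\dots,t_N$. The quantities
\[
-\frac{t_i\chi(1)}{\eps}\,\Res_{t_i}\frac Y\varpi
\]
are continuous on $I_1\times\dots\times I_N$, and converge uniformly to
$E_\ell(t_i)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
We prescribe the spectral measures at the last vertex so that they share many
moments, a device familiar from mixed inverse problems for Jacobi matrices
\cite{H,GS}. All limits below are uniform in $(t_1,\dots,t_N)$, and all the
formulas are continuous in these variables.

Let $t_0=\tilde t_0=0$ and
\[
F(t)=\frac{\eps\,\ell(t)}{t\chi(t)\tilde\chi(t)} .
\]
For $i\geq1$ put $\rho_i=\Res_{t_i}F$ and $\tilde\rho_i=-\Res_{\tilde t_i}F$.
Both tend to $\ell(t_i)/(t_i\chi'(t_i)^2)>0$. Define $\rho_0$ and $\tilde\rho_0$
by
\[
\rho_0-\tilde\rho_0=\Res_0F,\qquad \tilde\rho_0=2\rho_0\,\phi(1)/\phi(0).
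\]
Then $\rho_0\sim-\eps\ell(0)/\chi(0)^2$, so both are positive. Let
$M=\sum_{i=0}^N\rho_i/(t-t_i)$, and define $\tilde M$ likewise. We have
\[
M-\tilde M=F=O(t^{2d-2N})\qquad(t\to\infty).
\]
So the two measures have the same total mass $\varrho$, and the same moments up
to order $2N-2d-2$. Normalize them, and apply Lemma \ref{paths}(1) from the last
vertex. We obtain two paths with $n$ vertices such that $w_j=\tilde w_j$ for
$j\geq2d+4$.

To turn the weights into probabilities, put $\sigma=\varrho/(M(1)+F(1))$, and
note that $F(1)>0$. The matrix $I-S$ is positive definite, and the last diagonal
entry of its inverse is $M(1)/\varrho<1/\sigma$. Hence
$I-S-\sigma\mathbf 1_n\mathbf 1_n^{\top}$ is positive definite, with determinant
$\sigma\chi(1)F(1)/\varrho$. Its pivots, computed from the last row upwards, are
\[
q_n=1-\sigma,\qquad q_{j-1}=1-w_j/q_j .
\]
They lie in $(0,1)$ and satisfy $s_{j-1}q_j=w_j$, so they are transition
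probabilities with the required weights. Since
$\varrho/\sigma-\tilde M(1)=2F(1)$, the same argument applies to the second path
with the same $\sigma$, and with $2F(1)$ in place of $F(1)$. We get
$q_j=\tilde q_j$ for $j\geq2d+3$. By Lemma \ref{paths}(2), the branch has type
$\phi$, with $\theta=\tilde\varpi/\varpi$.

Write $Y/\varpi=Z-\phi\tilde Z$, where $Z=(1-q_1m_1)/\varpi$. The product of the
pivots is the determinant, so
\[
\varpi=\sigma\prod_{j=2}^n\frac{w_j}{q_j}
=\frac{q_1\varrho\,w_2\cdots w_n}{\chi(1)F(1)} .
\]
Also $Z(1)=1/\chi(1)$ by \eqref{escape}. Lemma \ref{paths}(3) now gives
\[
Z(t)=\frac1{\chi(1)}
+\sum_{i=0}^N\zeta_i\Bigl(\frac1{1-t_i}-\frac1{t-t_i}\Bigr),\qquad
\zeta_i=\frac{\chi(1)F(1)}{\rho_i\,\Xi'(t_i)^2}.
\]
The same formulas hold for $\tilde Z$, with tildes and with $2F(1)$ in place of
$F(1)$. Our choice of $\tilde\rho_0$ makes $\phi(0)\tilde\zeta_0=\zeta_0$, so
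$Y$ is regular at $0$. It is regular at the $\tilde t_i$, $i\geq1$, because
$\phi$ vanishes there. Finally, for $i\geq1$,
\[
\frac{\zeta_i}\eps\to\frac{\ell(1)}{\chi(1)t_i\ell(t_i)},\qquad
\frac{\tilde\zeta_i}{\zeta_i}\to2,\qquad
\tilde\zeta_0\to-\frac{\ell(1)}{\chi(1)\ell(0)} .
\]
Since $t_i-\tilde t_i=\eps$, it follows that
\[
t_i\chi(1)\tilde Z(t_i)\to
t_i+\frac{\ell(1)}{\ell(0)}(1-t_i)-\frac{2\ell(1)}{\ell(t_i)} .
\]
The residue of $Z-\phi\tilde Z$ at $t_i$ is $-\zeta_i-\tau_i\tilde Z(t_i)$, and
$\tau_i/\eps\to1$. The stated limit follows.
\end{proof}

We now need $L$ such functions $E_\ell$ with a positive combination that
changes sign often.

\begin{lemma}\label{oscillate}
Let $d,L\geq1$. There are admissible polynomials $\ell_1,\dots,\ell_L$ of degree
$2d+1$, positive numbers $\gamma_1,\dots,\gamma_L$, and $2dL$ disjoint compact
intervals in $(1/2,1)$ with the following property. On each interval all the
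$\ell_j$ are positive, and $E=\sum_j\gamma_jE_{\ell_j}$ has strictly opposite
signs at the two endpoints.
\end{lemma}

\begin{proof}
Choose distinct $\alpha_1,\dots,\alpha_{2d}\in(1/2,1)$. Put
\[
K(t)=1-Ct(1-t)\prod_{i=1}^{2d}(t-\alpha_i),
\]
with $C>0$ chosen so that $K(1/2)=0$. The polynomial $\ell_1=K/(2t-1)$ satisfies
$\ell_1(0)=-1$, $\ell_1(1)=1$ and $\ell_1(\alpha_i)>0$. The function
$E_{\ell_1}=(K-1)/\ell_1$ has a simple zero at each $\alpha_i$. Choose small
disjoint intervals about the $\alpha_i$ on which $\ell_1>0$ and $E_{\ell_1}$
changes sign. Choose also an open interval $I\subset(1/2,1)$, near $\alpha_1$
but disjoint from these, on which $\ell_1>0$ and $E_{\ell_1}>0$.

For $2\leq j\leq L$ put $\ell_j=(2t-1)\prod_{i=1}^d(t-\xi_{ji})^2$, where the
$\xi_{ji}$ are distinct points of $I$. These polynomials are admissible, and
$E_{\ell_j}\to-\infty$ on both sides of each $\xi_{ji}$. Surround the $\xi_{ji}$
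by disjoint compact subintervals of $I$. Take $\gamma_1=1$, and take the other
$\gamma_j$ so small that $E$ has the sign of $E_{\ell_1}$ at the endpoints of
all the compact intervals chosen so far.

Then $E$ changes sign on the interval about each $\alpha_i$. It also changes
sign on a compact interval on each side of each $\xi_{ji}$, not containing that
point. This gives $2d+2d(L-1)$ intervals.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(2)]
Put $d=\lceil(R-1)/(4L)\rceil$, $N=2dL$ and $k=2d+2$. Since $R\geq4$, we have
\[
k\leq R\leq2N+1,\qquad 2k\leq R/L+8 .
\]
Take the polynomials and the intervals $I_1,\dots,I_N$ of Lemma \ref{oscillate}.
For $(t_1,\dots,t_N)$ in the box $I_1\times\dots\times I_N$, form the $L$
branches of Lemma \ref{leg}, and set
\[
f_i=-\frac{t_i\chi(1)}\eps\,\Res_{t_i}\sum_{j=1}^L\frac{\gamma_j}{\varpi_j}Y_j .
\]
Each $f_i$ is continuous and tends uniformly to $E(t_i)$. So for small $\eps$ it
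has opposite signs on the two faces of the box where $t_i$ is extreme. The
Poincar\'e--Miranda theorem \cite{K} states that $N$ continuous functions with
this property have a common zero in the box.

At such a zero, Lemma \ref{glue} gives two distinct chains of depth at most $k$
with the same $\ppin$, on a star with $L$ legs of length $2N+1$. By Lemma
\ref{tip}, $\pi=\tilde\pi$ on $V_{k+1}$ and $\Psi=\tilde\Psi$ on $V_k$. Shorten
the legs to length $R$, keeping the transition probabilities out of
$V_0,\dots,V_R$. The chains remain distinct, and by \eqref{diff} the series
$\Psi$ and $\tilde\Psi$ on $V_k$ are unchanged modulo $x^{R+1-k}$. Lemma
\ref{criterion}, with $\iota=0$, gives
\[
T(R,L)\geq3R+3-2k\geq\Bigl(3-\frac1L\Bigr)R-5 .\qedhere
\]
\end{proof}

The forks also show how little prior knowledge can compensate for the loss of
the second boundary layer.

\begin{corollary}\label{onelayer}
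For every even $R\geq4$ there is a spherical tree of radius $R$, with $R+2$
terminal vertices, carrying two distinct chains that agree outside
$V_0\cup V_1\cup V_2$ and have the same $\ppin$ at all times. There is no such
pair agreeing outside $V_0\cup V_1$.
\end{corollary}

\begin{proof}
The pair was constructed in the first paragraph of the proof of the lower bound
in Theorem \ref{main}(1). The second statement follows from Lemma \ref{shallow}.
\end{proof}

\end{document}
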